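# Collisions Can Reduce the Average Delay of a Half-Duplex Two-Node Network With Asynchronous Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average delay of slotted ALOHA is known exactly for two half-duplex nodes that share an error-free collision channel and together receive at most one packet per slot, independently across slots. We ask for the smallest average delay when access decisions may use the entire past, but not the arrival of the current slot. For equal arrival rates and load $\rho\to1$, ALOHA and every collision-free scheduler have delay at least of order $(1-\rho)^{-1}$. We prove that the minimum is asymptotic to $\frac32\,12^{1/3}(1-\rho)^{-2/3}$ slots, and that attaining this order requires collisions in asymptotically one third of the slots. For equal rates and every $\rho<1$, a distributed protocol with one header bit, repeated in the acknowledgment, comes within five packets of the minimum average backlog. For arbitrary rates carrying at least half the maximum load, we determine the minimum up to absolute constant factors.

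## I. Introduction

Random access lets small devices share a channel without a central controller, and collisions are usually regarded as the price of this convenience. One therefore expects a controller that sees all the queues to avoid them. This paper shows that, in a simple half-duplex network, avoiding collisions increases the average delay by an unbounded factor.

Two interacting ALOHA queues have been studied extensively. The authors in [1] obtained their stability region by stochastic dominance, and the authors in [2] found the average delay in the symmetric case. In [3], the authors allowed multipacket reception and showed that persistent transmission becomes optimal when the receiver is strong enough. In [4], the transmission probability of a node depends on whether its neighbor is empty, and the delay-minimizing probability is found for a symmetric capture channel. The authors in [5], [6] used commonly observed channel activity to obtain low delay without exchanging queue lengths. In these models, the service offered in a slot does not depend on the arrivals in that slot.

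When unit-size packets arrive randomly and independently of the offered service, the backlog under any scheduler grows at least as the inverse of the distance to capacity [7]. Slower growth is known when packets may be diverted from the queue [8]. In the network considered here, every packet must be delivered.

Hashemian and Ashtiani [9] studied two half-duplex ALOHA nodes with mutually exclusive arrivals, as produced by a source that selects one of two relays. They derived a product-form distribution and the exact average delay. Their delay decreases as the transmission probabilities approach one, although two backlogged nodes then collide in every slot without an arrival. This raises the question of whether those collisions are merely harmless or actually useful.

We show that they are useful. When both nodes insist on transmitting, an arrival silences one node and lets the other succeed, much as in two-path relaying [10]. Without an arrival, they collide. In both cases the total backlog stays exactly constant. Contention can thus hold the network at a small backlog for a long time, while collision-free service is kept for large backlogs. Our contributions are as follows.

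- We find the stability region over all policies that decide before the arrival of the current slot is known.
- For equal arrival rates, we determine the minimum average backlog to within five packets. It is asymptotic to $12^{1/3}(1-\rho)^{-2/3}$. ALOHA has backlog at least $2\rho/(1-\rho)$, and the best collision-free scheduler has $2\rho/(1-\rho^2)$.
- For arbitrary rates carrying at least half the maximum load, we find the order of the minimum, which has three regimes.
- We attain all the upper bounds with one distributed threshold protocol.

Holding the channel until the buffer empties, with a flag marking the last packet, comes from Reservation-ALOHA [11], [12]. Setting the steady-state drift of a test function to zero is also a standard technique [7], [13]. To our knowledge, the exponent $2/3$ and the use of collisions to obtain it are new.

Section II describes the model. Section III derives the balance equations and analyzes the protocol. Section IV proves the main results, Section V evaluates them numerically, and Section VI concludes.

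## II. System Model

We keep the traffic and channel of [9]. Nodes $1$ and $2$ have infinite buffers, initially empty. In each slot, independently of the past, a packet arrives at node $i$ with probability $\lambda_i>0$. The two arrivals are mutually exclusive. We write $\lambda=\lambda_1+\lambda_2$ and $\lambda_0=1-\lambda$. The state at the start of a slot is $\bar n=(n_1,n_2)$, and its *level* is $N=n_1+n_2$.

At the start of each slot, a *policy* enables a subset of the nonempty nodes. It may use the whole history of both nodes and may randomize, but it does not know the arrival of that slot. An enabled node transmits unless a packet arrives at it. A lone transmission succeeds, and two transmissions collide. The protocol of [9] enables each nonempty node $i$ independently with probability $P_i$.

A slot has type B, S or O according to whether both nodes, a single node or no node is enabled. The change of $\bar n$ is as follows.

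| Type | Arrival at 1 | Arrival at 2 | No arrival |
|---|---|---|---|
| B | $(+1,-1)$ | $(-1,+1)$ | $(0,0)$, collision |
| S, node 1 | $(+1,0)$ | $(-1,+1)$ | $(-1,0)$ |
| S, node 2 | $(+1,-1)$ | $(0,+1)$ | $(0,-1)$ |
| O | $(+1,0)$ | $(0,+1)$ | $(0,0)$ |

A policy is *collision-free* if it never uses type B. The average backlog of a policy is
$$Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E N_t .$$
Following Little's law, its average delay is $D=Q/\lambda$. We denote the infima over all policies by $Q^*$ and $D^*$.

We describe the rates by their distance to capacity and their imbalance,
$$\eta=1-\frac{\lambda_1}{1-\lambda_1}-\frac{\lambda_2}{1-\lambda_2},\qquad d=|\lambda_1-\lambda_2| .$$
For equal rates, we write $\lambda_1=\lambda_2=\ell$ and $\rho=\ell/\lambda_0$, so that $\eta=(1-\rho)/(1+\rho)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

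## III. Queueing Theoretic Analysis

We first derive equations that every policy must satisfy. We then introduce the protocol and study its steady state.

### A. Balance Equations for an Arbitrary Policy

Let $\Delta f$ be the expected one-slot change of $f(\bar n)$, given the state and the enabled set. Let $\mu_T$ be the law of the pair (state, enabled set), averaged over the first $T$ slots. We write $\mu[X]$ for an expectation under $\mu$, and $\mu[X;A]$ for its restriction to an event $A$.

**Lemma 1.** *If $Q<\infty$, the laws $\mu_T$ are tight. Every limit point $\mu$ satisfies $\mu[N]\le Q$ and*
$$\mu[\Delta f]=0 \tag{1}$$
*for every $f\ge0$ whose one-slot changes are $O(1+N)$.*

*Proof.* Markov's inequality gives tightness, and Fatou's lemma gives $\mu[N]\le Q$. For bounded $f$, we have $\mu_T[\Delta f]=(\mathbb Ef(\bar n_T)-f(\bar n_0))/T\to0$. For general $f$, apply this to $\min\{f,K\}$ and let $K\to\infty$, using dominated convergence. ∎

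Let $b_n,s_n,z_n$ be the $\mu$-probabilities of a slot at level $n$ of type B, S, O, respectively. Let $b,s,z$ be their sums over $n$.

Define the workload $W=w_1n_1+w_2n_2$, where $w_i=1/(1-\lambda_i)$, and let $\beta=w_1w_2d^2$. The table gives
$$\Delta W=\beta\ \text{ for B},\qquad \Delta W=-\eta\ \text{ for S},\qquad \Delta W=1-\eta\ \text{ for O}. \tag{2}$$
Let $v$ be the conditional second moment of the change of $W$. Applying (1) to $W$ and $W^2$ yields
$$\eta s=\beta b+(1-\eta)z, \tag{3}$$
$$2\eta\,\mu[W;\mathrm S]=2\beta\,\mu[W;\mathrm B]+2(1-\eta)\,\mu[W;\mathrm O]+\mu[v]. \tag{4}$$

For equal rates with $\rho<1$, applying (1) to $\mathbf 1\{N>n\}$ gives $\lambda_0s_{n+1}=\ell s_n+2\ell z_n$. Since $s_0=0$,
$$s_n=2\sum_{k<n}\rho^{\,n-k}z_k . \tag{5}$$
The probabilities $b_n$ do not appear in (5). A good policy should therefore make them large at low levels and zero at high levels.

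### B. The Proposed Threshold Reservation Protocol

Fix an integer $m\ge1$. In protocol $\mathcal R_m$, the channel is either *open* or *reserved* for one node, called the holder. It is initially open.

1. While the channel is open, every nonempty node is enabled.
2. While it is reserved, only the holder is enabled. The channel reopens when the holder's queue empties.
3. Whenever the channel is open and a node has more than $m$ packets, it becomes reserved for that node. This includes the instant of reopening.

In an open slot, the level can change only if a queue is empty, and a queue is still empty after the change. A reservation also ends with an empty queue. By induction, we obtain two properties.

- **(P1)** Every open slot has $N\le m$. Every reservation starts with $N>m$ and with the other node empty.
- **(P2)** An open state entered from another level, or from a reservation, has $n_1n_2=0$.

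The protocol needs one header bit, which the receiver repeats to both nodes in its acknowledgment. This is our only addition to the feedback of [9]. A holder sets the bit in every packet except its last, and a node defers while the latest acknowledgment carries a bit set by its neighbor.

The start of a reservation needs no separate announcement. Until the holder first transmits, every slot brings an arrival to the holder. By (P1), the other node therefore stays empty, and the first transmission succeeds. Each node thus needs only its own queue length and the acknowledgments.

The state and the channel status form a Markov chain, and the empty state can be reached from every state. Suppose that $\eta>0$. Then $1<w_i<2$, and all but finitely many states have type S, where $\Delta W^2\le-2\eta W+4$. By the Foster–Lyapunov criterion [13], the chain is positive recurrent and $N$ has a finite stationary mean $Q_m$, which is its average backlog. The stationary law satisfies (1), also for bounded functions that depend on the channel status.

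### C. The Steady-State Distribution for Equal Rates

**Lemma 2.** *Let the rates be equal and $\rho<1$. Under $\mathcal R_m$, let $p_n$ be the stationary probability that the channel is reserved, given a slot of type S at level $n$. Then $z_n=0$ and $s_n=2\rho^nz_0$ for $n\ge1$, and $b_n=0$ for $n>m$. Moreover,*
$$b_n=(n-1)\rho^n(1-p_n)z_0,\qquad 1\le n\le m, \tag{6}$$
$$\sum_{n=1}^m(m+1-n)\,p_n\le m. \tag{7}$$

*Proof.* Type O occurs only in the empty state, so the first claims follow from (5) and (P1).

Let $f=n_1n_2$ on open states of level $n$, and $f=0$ elsewhere. At that level, $\Delta f=-2\ell$ in a B slot and $\Delta f=\ell(n-1)$ in an open S slot. By (P2), $\Delta f=0$ in all other slots. Hence $2b_n=(n-1)(1-p_n)s_n$, which is (6).

For (7), let $Y=(m+1-N)^+$ and $a(y)=1+\rho+\dots+\rho^{y-1}$, with $a(0)=0$. For $y\ge1$,
$$\ell\,a(y-1)+\lambda_0\,a(y+1)=(\ell+\lambda_0)\,a(y).$$
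In a reserved state, let $j$ be the queue length of the waiting node, and put $f=a(Y)(m-j)^+$. Put $f=0$ in open states. By (P1), $f=0$ at the start of every reservation. Thus $\Delta f=0$ in open slots, and $f$ becomes zero whenever a reservation ends.

In a reserved slot with $N\le m$, we have $j\le m-1$, and so
$$\Delta f\le (m-j)\big[\ell a(Y-1)+\lambda_0a(Y+1)-(\ell+\lambda_0)a(Y)\big]-\ell a(Y)=-\ell a(Y).$$
At level $m+1$ we have $\Delta f\le\lambda_0m$, and above it $\Delta f=0$. Therefore (1) gives
$$\sum_{n=1}^m a(m+1-n)\,\rho^np_n\le m\rho^m .$$
Since $a(m+1-n)\ge(m+1-n)\rho^{m-n}$, inequality (7) follows. ∎

## IV. Stability Region and Average Delay

### A. Stability Region

**Theorem 1.** *$Q^*<\infty$ if and only if $\eta>0$.*

*Proof.* Sufficiency was shown in Section III-B. Suppose that $\eta\le0$ and that some policy has $Q<\infty$. Then (4) forces $\mu[v]=0$. Since $v>0$ in slots of types S and O, we get $b=1$. Applying (1) to $n_1$ now gives $\lambda_1=\lambda_2$. But then $\Delta n_1^2=\lambda>0$ in every B slot, contradicting (1). ∎

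The union over $P_1,P_2$ of the ALOHA regions in [9] is $\{2\lambda_1+\lambda_2<1,\ \lambda_1+2\lambda_2<1\}$. The region of Theorem 1 is larger, since it also contains $(0.4,0.22)$, for example. For equal rates, however, both conditions reduce to $\rho<1$. The gain in the next theorem therefore does not come from additional capacity.

### B. Average Delay for Equal Rates

For $0<\rho<1$, define
$$F_0(y)=y+2\sum_{n\ge1}\rho^n(y-n)=\frac{1+\rho}{1-\rho}\,y-\frac{2\rho}{(1-\rho)^2},$$
$$F(y)=F_0(y)+\sum_{n\ge1}(n-1)\rho^n(y-n)^+ .$$
Both functions are continuous and strictly increasing. The root of $F_0$ is $Q_{\rm cf}=2\rho/(1-\rho^2)$. Let $g>0$ be the root of $F$. Since $F\ge F_0$,
$$g\le Q_{\rm cf}\le\frac1{1-\rho}. \tag{8}$$

**Theorem 2.** *Let the rates be equal, let $\rho<1$, and put $m=\max\{1,\lfloor g\rfloor\}$.*

*(a) The minimum average backlog over collision-free policies is $Q_{\rm cf}$.*

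*(b) Over all policies,*
$$g-2\le Q^*\le Q_m\le g+3 .$$

*(c) As $\rho\to1$,*
$$Q^*\sim Q_m\sim 12^{1/3}(1-\rho)^{-2/3},\qquad D^*\sim\tfrac32\,12^{1/3}(1-\rho)^{-2/3}.$$

*Proof.* For the lower bounds, take a policy with $Q<\infty$ and a law $\mu$ from Lemma 1. The sums below converge absolutely because $\mu[N]<\infty$.

*Part (a).* If $b=0$, then (5) gives
$$Q_{\rm cf}-\mu[N]=\sum_k z_kF_0(Q_{\rm cf}-k)\le0 .$$
By (P1), $\mathcal R_1$ is collision-free. It has $z_k=0$ for $k\ge1$, so it attains equality.

*Lower bound in (b).* We may assume $g\ge2$, in which case (8) implies $\rho>1/2$. Let $x=\lfloor g\rfloor-1$ and $\kappa_n=(x-n)^+$. We show that $\mu[N]\ge x$ by using the test function $f=\kappa_Nn_1n_2$.

In a B slot, $\Delta f=-2\ell\kappa_N$. In an O slot, $\Delta f\le\ell N\kappa_N$. For an S slot, assume by symmetry that node 1 is enabled. If $N<x$, the table gives
$$\Delta f=\ell(N-1)\kappa_N+\lambda_0n_2\big[(1-\rho)n_1-(1+\rho)(\kappa_N+1)\big]\le\ell(N-1)\kappa_N,$$
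because $(1-\rho)n_1\le1$ by (8). If $N=x$, then $\Delta f=\lambda_0(n_1-1)n_2\le\lambda_0(x-1)^2/4$. If $N>x$, then $\Delta f=0$. Hence (1) limits the time that any policy can spend in contention at low levels:
$$2\sum_n\kappa_nb_n\le\sum_n\kappa_n\big[(n-1)s_n+nz_n\big]+\frac{(x-1)^2}{4\rho}\,s_x. \tag{9}$$

Define
$$e_n=2(x-n)+(n-1)\kappa_n+\frac{(x-1)^2}{4\rho}\mathbf 1\{n=x\},\qquad T_k=\sum_{n>k}\rho^{\,n-k}e_n .$$
Using $(x-n)b_n\le\kappa_nb_n$, then (9), and then (5), we obtain
$$x-\mu[N]\le\sum_kz_kR_k,\qquad R_k=x-k+\tfrac k2\kappa_k+T_k .$$
It remains to show that every $R_k$ is nonpositive.

For $k=0$, we have $R_0=F(x)+\frac14(x-1)^2\rho^{x-1}$. Since $\rho>1/2$,
$$F(x+1)-F(x)\ge\sum_{n=1}^x(n-1)\rho^n\ge\tfrac12x(x-1)\rho^x\ge\tfrac14(x-1)^2\rho^{x-1}.$$
Thus $R_0\le F(x+1)\le F(g)=0$, and so $T_0\le0$.

For $1\le k\le x$, the terms $e_1,\dots,e_k$ are nonnegative. Therefore
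$$\rho^kT_k=T_0-\sum_{n=1}^k\rho^ne_n\le-\rho^ke_k .$$
It follows that $T_k\le-(k+1)(x-k)$, which gives $R_k\le0$.

For $k>x$, every term of $R_k$ is nonpositive. We conclude that $Q\ge x>g-2$.

*Upper bound in (b).* Lemma 2 and $F(g)=0$ give
$$Q_m-g=z_0\sum_{n=1}^m(g-n)(n-1)\rho^np_n. \tag{10}$$
This vanishes if $m=1$, so let $m=\lfloor g\rfloor\ge2$. By (8), $(n-1)\rho^n$ is nondecreasing for $n\le m$. Together with $g<m+1$ and (7), this bounds the sum in (10) by $m^2\rho^m$.

We next bound $z_0$. For $0\le p\le1$ and $y\ge1$, we have $p\le yp/6+(1-y/6)^+$. Hence (7) gives $\sum_{n\le m}p_n\le(m+15)/6$. Normalization in Lemma 2, together with $2\rho/(1-\rho)\ge m$, now yields
$$\frac1{z_0}\ge\rho^m\Big[1+2m+\frac{2\rho}{1-\rho}+\frac{m(m-1)}2-\frac{(m-1)(m+15)}6\Big]\ge\rho^m\,\frac{2m^2+m+21}6 .$$
Thus $z_0m^2\rho^m\le3$, and (10) gives $Q_m\le g+3$.

*Part (c).* With $\epsilon=1-\rho\le1/2$, the equation $F(g)=0$ reads
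$$\frac{(1+\rho)g}{\epsilon}+\sum_{1\le n\le g}(n-1)(g-n)\rho^n=\frac{2\rho}{\epsilon^2}. \tag{11}$$
Without the factors $\rho^n$, the sum is $g^3/6+O(g^2+1)$. By (8), these factors are at least $1/4$, so $g=O(\epsilon^{-2/3})$. Consequently, the factors tend to one uniformly and the first term of (11) is $o(\epsilon^{-2})$. Hence $g^3\sim12\epsilon^{-2}$. The claim follows from (b) and $\lambda\to2/3$. ∎

### C. Average Delay for Arbitrary Rates

With unequal rates, a B slot still preserves $N$, but by (2) it increases the workload on average. The next theorem shows how much of the gain survives.

**Theorem 3.** *Let $0<\eta\le1/2$, and put*
$$G=\min\Big\{\frac1\eta,\ \eta^{-2/3}+\frac{d^2}{\eta^2}\Big\},\qquad m=\big\lfloor\min\{\eta^{-2/3},\,1/d\}\big\rfloor,$$
*where $1/0=\infty$. Then $cG\le Q^*\le Q_m\le CG$ for absolute constants $c,C>0$.*

*Proof.* We have $1<w_i<2$, and hence $N\le W\le2N$ and $d^2\le\beta\le4d^2$. Also, $\lambda/(1-\lambda/2)\le1-\eta\le2\lambda$, where the first inequality uses the convexity of $t/(1-t)$. Thus $1/4\le\lambda<2/3$. From the table, $v\le4$ in all slots, $v\ge1/3$ in S slots, and $v\le4\beta$ in B slots. Equations (3) and (4) imply
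$$z\le2\eta s,\qquad \beta b\le\eta s,\qquad s\le12\eta\,\mu[N]. \tag{12}$$

*Lower bound for $d\ge\eta^{2/3}$.* By (12), $1=s+z+b\le s(2+\eta/d^2)$. Therefore
$$\mu[N]\ge\frac1{36}\min\Big\{\frac1\eta,\frac{d^2}{\eta^2}\Big\}\ge\frac G{72}.$$

*Lower bound for $d<\eta^{2/3}$.* Here $G\le2\eta^{-2/3}$. Every slot with an arrival ends with $N\ge1$, so (1) gives $\mu[N]\ge\lambda\ge1/4$. Let $K=\lceil2\mu[N]\rceil$. Then $K\le6\mu[N]$ and $\mu(N\le K)\ge1/2$. It suffices to prove $K\ge c\eta^{-2/3}$. This is immediate if $Kd>1/16$, so assume $Kd\le1/16$.

Take $f=(2K-N)^+n_1n_2$. In a B slot,
$$\Delta f=(2K-N)^+\big[(\lambda_1-\lambda_2)(n_2-n_1)-\lambda\big]\le-\tfrac18(2K-N)^+ .$$
In any other slot, $\Delta f\le CK^2\mathbf 1\{N\le2K\}$. Let $q=\mu(\text{not B},\,N\le2K)$. Then (1) gives $\mu(\mathrm B,\,N\le K)\le CKq$, and hence
$$\tfrac12\le\mu(N\le K)\le CKq. \tag{13}$$

Next let $\psi(0)=0$ and $\psi'(w)=\min\{w,4K\}$ for $w\ge0$. By convexity, $\Delta\psi(W)\ge\psi'(W)\Delta W$. In an S slot with $W\le4K$, the outcome without an arrival adds at least $\lambda_0/2\ge1/6$ to this bound. So (1) and (2) give $\mu(\mathrm S,\,W\le4K)\le24K\eta s$. By (12),
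$$q\le24K\eta s+z\le26K\eta s\le156K^2\eta^2 .$$
Combining this with (13) proves $K^3\eta^2\ge c$.

*Upper bound.* Under $\mathcal R_m$, we have $W=0$ in O slots and $W\le2m$ in B slots. By (12), $\mu[v]\le4s+4\beta b+4z\le10s$. Then (4) gives $\mu[W;\mathrm S]\le2m+5s/\eta$. Using $s\le1$ and (3), we obtain
$$Q_m\le3m+5\min\Big\{\frac1\eta,\ \frac{4d^2+z}{\eta^2}\Big\}. \tag{14}$$
Now $m\le\eta^{-2/3}\le G$ and $m^{-2}\le4(\eta^{4/3}+d^2)$. It therefore suffices to prove $z\le C/m^2$, and we may assume $m\ge20$.

Put $\rho_i=\lambda_i/\lambda_0$. We have $\lambda_i-\lambda_0=\frac32\lambda-1\pm\frac d2$ and
$$\big(1-\tfrac32\lambda\big)\big(1-\tfrac12\lambda\big)=\eta(1-\lambda_1)(1-\lambda_2)+\tfrac34d^2 .$$
Since $\eta,d\le1/m$, it follows that $|\rho_i-1|\le3\big(\frac32\eta+\frac98d^2+\frac12d\big)\le10/m$.

From the empty state until level $m+1$ is reached, $\mathcal R_m$ is ALOHA with $P_1=P_2=1$. That chain is reversible with respect to $\Phi(\bar n)=\rho_1^{n_1}\rho_2^{n_2}$, the unnormalized product form of [9]. Indeed, opposite moves along axis $i$ have probabilities $\lambda_i$ and $\lambda_0$, and opposite moves within a level have probabilities $\lambda_1$ and $\lambda_2$.

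Let $u(\bar n)$ be the probability that this chain, started at $\bar n$, empties before reaching level $m+1$. Put $\theta=1+10/m$. At a nonzero level, the odds of an upward against a downward change are $\rho_1$ or $\rho_2$, and both are at most $\theta$. Hence $\theta^{-N}$ is a submartingale until the level is $0$ or $m+1$. Optional stopping gives
$$u(\bar n)\ge\theta^{-N}-\theta^{-m-1}.$$
For $N\le m/2$, we thus have $u(\bar n)\ge c$ and $\Phi(\bar n)\ge(1-10/m)^{m/2}\ge c$.

By reversing paths, an excursion from the empty state visits $\bar n$ on average $\Phi(\bar n)u(\bar n)$ times before it ends or reaches level $m+1$. There are at least $m^2/8$ states with $N\le m/2$. The mean return time to the empty state equals $1/z$, so $1/z\ge cm^2$, as required. ∎

Since $1/4\le\lambda<2/3$, the minimum delay has the same order as $G$. There are three regimes.

| Imbalance | Order of $D^*$ |
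|---|---|
| $d\le\eta^{2/3}$ | $\eta^{-2/3}$ |
| $\eta^{2/3}\le d\le\eta^{1/2}$ | $d^2/\eta^2$ |
| $d\ge\eta^{1/2}$ | $1/\eta$ |

The same estimates show that any improvement on the order $1/\eta$ requires frequent collisions.

**Corollary 1.** *Let $0<\eta\le1/2$. Under a policy with average backlog $Q<\infty$, every limit point of the expected fraction of slots with a collision lies between $\lambda_0(1-24\eta Q)$ and $\lambda_0$. In particular, if the rates are equal, $\rho\to1$ and $Q=o\big((1-\rho)^{-1}\big)$, this fraction tends to $1/3$.*

*Proof.* Each limit point equals $\lambda_0b$ for some $\mu$ in Lemma 1. By (12), $1-b=s+z\le2s\le24\eta Q$. ∎

## V. Numerical Results

The table below evaluates the formulas for equal rates, in packets. No simulation is involved. The ALOHA column is the infimum of the backlog in [9] over the transmission probabilities, and $g$ is computed from (11). By Theorem 2, both $Q^*$ and $Q_m$ lie in $[g-2,\,g+3]$.

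| $\rho$ | ALOHA, $\frac{2\rho}{1-\rho}$ | Collision-free, $Q_{\rm cf}$ | $g$ | $12^{1/3}(1-\rho)^{-2/3}$ |
|---|---|---|---|---|
| 0.9 | 18 | 9.5 | 7.8 | 10.6 |
| 0.99 | 198 | 99.5 | 44.5 | 49.3 |
| 0.999 | 1998 | 999.5 | 219.5 | 228.9 |
| 0.9999 | 19998 | 9999.5 | 1043.2 | 1062.7 |

Removing all collisions improves on ALOHA by the factor $1+\rho<2$. Keeping them below the threshold adds little at $\rho=0.9$, but the gain grows without bound. Relative to the best collision-free scheduler, the guaranteed factor exceeds $2$ at $\rho=0.99$, $4$ at $\rho=0.999$, and $9$ at $\rho=0.9999$.

The gain concerns the average. By Lemma 2, the backlog distribution above the threshold still decays with ratio $\rho$, as it does under the best collision-free scheduler.

## VI. Conclusion

We studied the minimum average delay of two half-duplex nodes with asynchronous traffic, over all policies that do not foresee the current arrival. For equal rates, it grows as $(1-\rho)^{-2/3}$ with an explicit constant. A one-bit protocol attains this constant, while no collision-free scheduler attains even the order. For unequal rates near capacity, the order improves on $1/\eta$ exactly when $d=o(\sqrt\eta)$. The sharp constant for unequal rates and the effect of channel errors remain open.

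## References

[1] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, 1988.

[2] M. Sidi and A. Segall, "Two interfering queues in packet-radio networks," *IEEE Trans. Commun.*, vol. 31, no. 1, 1983.

[3] V. Naware, G. Mergen, and L. Tong, "Stability and delay of finite-user slotted ALOHA with multipacket reception," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[4] I. Dimitriou and N. Pappas, "Stable throughput and delay analysis of a random access network with queue-aware transmission," arXiv:1704.02902.

[5] Y. Ouyang and D. Teneketzis, "A common information-based multiple access protocol achieving full throughput and linear delay," arXiv:1506.08417.

[6] A. Mohan, A. Chattopadhyay, S. V. Vatsa, and A. Kumar, "A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing," arXiv:2105.11213.

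[7] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.

[8] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, no. 5, 2014.

[9] S. A. Hashemian and F. Ashtiani, "Analysis of half-duplex two-node slotted ALOHA network with asynchronous traffic," arXiv:2307.06334.

[10] B. Rankov and A. Wittneben, "Spectral efficient protocols for half-duplex fading relay channels," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 2, 2007.

[11] W. Crowther, R. Rettberg, D. Walden, S. Ornstein, and F. Heart, "A system for broadcast communication: Reservation-ALOHA," in *Proc. 6th Hawaii Int. Conf. Syst. Sci.*, 1973.

[12] S. S. Lam, "Packet broadcast networks: A performance analysis of the R-ALOHA protocol," *IEEE Trans. Comput.*, vol. C-29, no. 7, 1980.

[13] S. Meyn, *Control Techniques for Complex Networks*. Cambridge University Press, 2008.
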